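# A DIMENSION-FREE ERGODIC THEOREM FOR THE PROJECTION-GRADIENT METHOD FOR QUASIMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*We study the projection-gradient method for a Lipschitz quasimonotone operator on a Hilbert space, assuming that its zeros outside the dual solution set have empty interior in the feasible set. In every sufficiently long bounded run with sufficiently small step-sizes, either some iterate has a small residual, or the mean of the iterates, weighted by the distances travelled, nearly solves the dual variational inequality. The thresholds are not explicit, but they are independent of the dimension. If a dual solution exists and the step-sizes are square summable but not summable, then either the residuals have lower limit zero or these means converge weakly to a dual solution. No compactness or weak continuity is assumed.*

**Keywords:** variational inequality, quasimonotone operator, projection-gradient method, nonlinear ergodic theorem.

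## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\to H$ is continuous. We consider the problem of finding $x\in C$ with
$$\langle f(x),y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set $Sol(C,f)$ contains the closed convex set of dual solutions
$$Sol^d(C,f)=\{x\in C:\langle f(y),y-x\rangle\ge0,\ \forall y\in C\}.$$

The simplest scheme for (1) is the projection-gradient method
$$x_{n+1}=P_C[x_n-\lambda_nf(x_n)].\tag{2}$$
A rotation of the plane shows that (2) can fail to converge for monotone $f$. There are two classical remedies.

The first is a correction step, as in the methods of Korpelevich [12] and Tseng [16]. Boţ, Csetnek and Vuong [5] extended Tseng's method to pseudomonotone operators. Liu and Yang [13] treated quasimonotone operators for which $\{x\in C:f(x)=0\}\setminus Sol^d(C,f)$ is finite. Under the same finiteness condition, Shen, Chen and Yao [15] combined the method with an iteration for asymptotically pseudocontractive operators. In [17, 18], finiteness is replaced by separation of these zeros. All these weak convergence theorems assume some form of weak continuity.

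The second remedy is to keep (2) and average. Following Baillon's nonlinear ergodic theorem [3], Bruck [6] proved that the means with weights $\lambda_n$ converge weakly for monotone $f$; see also [14]. The proof adds up the inequalities $\langle f(y),x_n-y\rangle\le\langle f(x_n),x_n-y\rangle$. Quasimonotonicity compares only the signs of the two sides, and Bruck's means can then converge to a point that is not a solution (Remark 3.2). The ergodic statement in [18] concerns corrected dynamics and is deduced from their strong convergence.

In this paper, we show that the second remedy is nevertheless available for the operators $f$ of [15], and for a larger class. The appropriate weights are the lengths $\|x_{n+1}-x_n\|$. When the residuals of a bounded run with vanishing step-sizes stay away from zero, these means solve the dual problem asymptotically, uniformly over all Hilbert spaces (Theorem 3.1 and Corollary 3.1).

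The reason is a rigidity property (Theorem 3.2). A limiting trajectory whose *shape* recurs is an orbit of a group of isometries, even if the trajectory never returns near an earlier position. For contraction semigroups, isometric motion on limit sets is due to Dafermos and Slemrod [7]; see also [9]. Here distances between trajectories need not decrease and there may be no strong limit points.

Contraction transversal to trajectories appears in [10], and skew-symmetric maps arise from generalized monotonicity in [4]. We use the proper quasimonotonicity of Daniilidis and Hadjisavvas [8], obtained by a perturbation argument of the kind in [2].

## 2. Preliminaries

The operator $f$ is *quasimonotone* if $\langle f(x),y-x\rangle>0$ implies $\langle f(y),y-x\rangle\ge0$. It is *pseudomonotone* if the same conclusion follows from $\langle f(x),y-x\rangle\ge0$.

**Lemma 2.1.** *Let $O\subset\mathbb R^n$ be open, $\Xi\subset\mathbb R^n$ compact and convex, and $\varphi_1,\dots,\varphi_k$ continuous on $\overline O$. Suppose that every $x\in O$ admits $\xi\in\Xi$ with $\varphi_i(x+h\xi)\le\varphi_i(x)+o(h)$ as $h\downarrow0$, for all $i$. Then every $x_0\in O$ is the starting point of a Lipschitz path, with derivative in $\Xi$ almost everywhere, on which $\varphi_i\le\varphi_i(x_0)$ for all $i$. The path continues forever or until it reaches $\partial O$.*

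This is the viability theorem [1, Chapter 4] for the set $\{(x,y)\in O\times\mathbb R^k:\varphi_i(x)\le y_i\}$ and the constant right-hand side $\Xi\times\{0\}$.

We need a class of problems that is stable under limits. Below, $v$ plays the role of $-f$. Fix positive constants $L,R,B,\kappa,\sigma_0$ and put
$$\eta=\sigma_0/L,\qquad \gamma_0=\sigma_0/(2B),\qquad M=2LR/\sigma_0 .$$
A *system* consists of a closed convex set $C$ of diameter at most $R$ in a Hilbert space $H$, and an $L$-Lipschitz map $v:C\to H$ with $\|v\|\le B$, such that:

**(E)** for every $x\in C$ there is $e(x)\in H$ with $\|e(x)\|\le\kappa$ and $\langle e(x),y-x\rangle\ge\langle v(y),y-x\rangle$ for all $y\in C$ for which the right-hand side is positive.

A vector $\xi$ is a *velocity* at $x\in C$ if, for some $\sigma>0$, we have $\sigma\langle\xi,y-x\rangle\ge\langle v(x),y-x\rangle$ for all $y\in C$. In particular, $v(x)$ is a velocity.

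**Lemma 2.2.** *Let $\xi_i$ be a velocity at $x_i$, $i=1,2,3$, and put $\beta_{ij}=\langle\xi_i,x_j-x_i\rangle$. Then*
$$\beta_{ij}<0\ \Longrightarrow\ \beta_{ji}\ge0,\tag{3}$$
$$\beta_{21},\beta_{32},\beta_{13}<0\ \Longrightarrow\ \beta_{12}\beta_{23}\beta_{31}\ge|\beta_{21}\beta_{32}\beta_{13}|.\tag{4}$$

*Proof.* By (E), no point $x$ is a convex combination of points $x_i$ that all satisfy $\langle\xi_i,x-x_i\rangle<0$. Taking a midpoint gives (3). If (4) fails, there are positive weights $t_i$ with sum one and
$$t_2\beta_{12}<t_3|\beta_{13}|,\quad t_3\beta_{23}<t_1|\beta_{21}|,\quad t_1\beta_{31}<t_2|\beta_{32}|.$$
Then $x=\sum t_ix_i$ gives a contradiction. ∎

A *trajectory* is a 1-Lipschitz curve $X:\mathbb R\to C$ together with a function $\sigma:\mathbb R\to[\sigma_0,B]$ such that $\sigma(s)-Ls$ is nonincreasing and, for almost every $s$,
$$\sigma\langle X',y-X\rangle\ge\langle v(X),y-X\rangle\ \ (\forall y\in C),\qquad\langle v(X),X'\rangle\ge\sigma.\tag{5}$$
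We call $s$ *smooth* if $\sigma$ is continuous at $s$. Only countably many points are not smooth.

**Lemma 2.3.** *Let $X$ be a trajectory.*

*(i) The right derivative $X'(s)$ exists everywhere and is a unit velocity. It is right-continuous, and continuous at smooth points. At smooth points (5) holds and $\langle v(X),X'\rangle=\sigma$.*

*(ii) If $0<t-s\le\eta$, then $\langle v(X(\tau)),X(t)-X(s)\rangle\ge\sigma_0(t-s)/2$ for $\tau=s,t$. Hence $\|X(t)-X(s)\|$ is at least $\gamma_0(t-s)$ and is strictly decreasing in $s$.*

*(iii) If $y\in C$ and $\langle v(X(s)),y-X(s)\rangle\le0$, then $\langle v(y),X(s)-y\rangle\ge0$. The hypothesis holds whenever $s$ maximizes $\|X(\cdot)-y\|$.*

*Proof.* Taking $y=X(s\pm h)$ in (5) gives $\langle v(X),X'\rangle=\sigma\|X'\|^2$, so $\|X'\|=1$ almost everywhere. For $\tau=s,t$,
$$\langle v(X(\tau)),X(t)-X(s)\rangle\ge\int_s^t\sigma-\tfrac L2(t-s)^2,$$
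which gives (ii). Combined with (5), it shows for almost every $s$ that the mean of $\|X'(\cdot)-X'(s)\|^2$ over $[s,t]$ is at most
$$\delta=\big(2\operatorname{osc}_{[s,t]}\sigma+L(t-s)\big)/\sigma_0.$$
Apply this at $s$ and at $s'>s$, with $t=2s'-s$. It gives $\|X'(s')-X'(s)\|^2\le6\delta$. Since $\sigma$ has right limits, (i) follows.

For (iii), apply (3) to $X(s)$ and $(1-h)y+hX(s-\eta)$, and let $h\downarrow0$. A maximum point is a limit from the left of points at which $\langle X',y-X\rangle\le0$. Hence the last assertion follows from (5). ∎

We use ultraproducts [11] along a free ultrafilter on $\mathbb N$. Given a sequence of systems, translated so that $0\in C_k$, their ultraproduct is again a system. Given trajectories $X_k$ in them, the *ultralimit* $X(s)=(X_k(s))_k$, with $\sigma=\lim\sigma_k$, is a trajectory. Indeed, (5) is equivalent to
$$\tfrac12\|X(t)-y\|^2-\tfrac12\|X(s)-y\|^2\le-\int_s^t\frac{\langle v(X),y-X\rangle}{\sigma},\qquad\int_s^t\langle v(X),dX\rangle\ge\int_s^t\sigma\tag{6}$$
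for all $s<t$ and $y\in C$, and these integrals are approximated by Riemann sums uniformly in $k$.

The *shape* of $X$ is the function $d(s,t)=\|X(s)-X(t)\|$. It is *recurrent* if $d(s_j+\cdot,s_j+\cdot)\to d$ locally uniformly, both for some sequence $s_j\to-\infty$ and for some sequence $s_j\to+\infty$. We call these the backward and forward *return times*.

**Lemma 2.4.** *Let $z$ lie on a trajectory. Let $p_1,\dots,p_n$ be nonnegative multiples of vectors in $C-z$, with $\langle v(z),p_j\rangle=0$, and let $q_1,\dots,q_n\in H$. For $c\in\mathbb R^n$ put $p(c)=\sum c_jp_j$, $q(c)=\sum c_jq_j$ and $V(c)=\langle q(c),p(c)\rangle$. Suppose that*
$$\liminf_{h\downarrow0}h^{-1}\langle v(z+hp(c)),p_j\rangle\ge-\langle q_j,p(c)\rangle\quad\text{for all }c\ge0\text{ and all }j.\tag{7}$$
*Then $V(c)\ge0$ for $c\ge0$. If $c,c'$ have positive entries and $t\in\mathbb R^n$, then*
$$|\langle q(t),p(c-c')\rangle|\le L\|p(t)\|\,\|p(c-c')\|+\sum_j|t_j|\Big(\frac{V(c)}{c_j}+\frac{V(c')}{c_j'}\Big).\tag{8}$$

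*Proof.* The quotients in (7) are bounded. Let $F_j(c)$ and $F_j(c')$ be their limits along a common sequence $h\downarrow0$. Lemma 2.3(iii) gives $\sum c_jF_j(c)\le0$. Thus the nonnegative numbers $R_j=F_j(c)+\langle q_j,p(c)\rangle$ satisfy $\sum c_jR_j\le V(c)$, and likewise for $c'$. Finally, $|\sum t_j(F_j(c)-F_j(c'))|\le L\|p(t)\|\,\|p(c-c')\|$. ∎

## 3. Main results

We work under the following conditions.

**(A1)** $f$ is quasimonotone and $L$-Lipschitz on $H$.

**(A2)** The set $\{x\in C:f(x)=0\}\setminus Sol^d(C,f)$ has empty interior relative to $C$.

Condition (A2) holds when this set is finite, as in [13, 15]. The set is empty when $f$ is pseudomonotone.

**Algorithm 3.1.** Choose $x_0\in C$ and step-sizes $\lambda_n>0$. Set $n=0$.

*Step 1.* Compute $x_{n+1}=P_C[x_n-\lambda_nf(x_n)]$. If $x_{n+1}=x_n$, stop, since $x_n$ solves (1).

*Step 2.* Compute the residual and the mean
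$$\sigma_n=\frac{\|x_{n+1}-x_n\|}{\lambda_n},\qquad\bar x_{n+1}=\frac{\sum_{k\le n}\|x_{k+1}-x_k\|\,x_k}{\sum_{k\le n}\|x_{k+1}-x_k\|}.$$
Increase $n$ by one and go to Step 1.

**Theorem 3.1.** *For all $L,R,B,\varepsilon>0$ there are $\bar\lambda,\Lambda>0$, depending on nothing else, with the following property. Assume (A1) and (A2). Let the iterates $x_0,\dots,x_N$ lie in a closed convex set $K\subset C$ of diameter at most $R$, on which $\|f\|\le B$. Suppose that $\lambda_n\le\bar\lambda$ for $n<N$ and $\sum_{n<N}\lambda_n\ge\Lambda$. Then either $\sigma_n\le\varepsilon$ for some $n<N$, or*
$$\langle f(y),\bar x_N-y\rangle\le\varepsilon,\quad\forall y\in K.\tag{9}$$

**Remark 3.1.** Both alternatives give approximate solutions. We have
$$\|x_{n+1}-P_C[x_{n+1}-f(x_{n+1})]\|\le(1+L\lambda_n)\sigma_n.$$
Applying (9) at $\bar x_N+t(y-\bar x_N)$ gives $\langle f(\bar x_N),\bar x_N-y\rangle\le\varepsilon/t+LR^2t$ for $y\in K$ and $0<t\le1$.

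Theorem 3.1 rests on the following rigidity theorem.

**Theorem 3.2.** *Let $X$ be a trajectory of a system, with recurrent shape $d$. Then $d(s+\tau,t+\tau)=d(s,t)$ for all $s,t,\tau$. As $\ell\to\pm\infty$, the means $\ell^{-1}\int_0^\ell X$ converge in norm to one point $x^*$, and $\langle v(y),y-x^*\rangle\le0$ for all $y\in C$.*

Until Theorem 3.2 is proved, we fix a recurrent shape $d$ and put $D=\sup d>0$. A *pair* $(X,Y)$ consists of two trajectories of some system such that $X$ has shape $d$ and $\|X(s)-Y(r)\|\le D$ for all $s,r$. Its *contact set* is
$$F=\{(s,r):\|X(s)-Y(r)\|=D\}.$$
An ultralimit of $(X(s_j+\cdot),Y(r_j+\cdot))$ is again a pair if the $s_j$ are return times or zero. Lemma 2.3(iii), applied to both curves, gives
$$\langle v(X(s)),Y(r)-X(s)\rangle=0=\langle v(Y(r)),X(s)-Y(r)\rangle,\quad(s,r)\in F.\tag{10}$$

Write $\beta(s,t)=\langle X'(s),X(t)-X(s)\rangle$. We call $d$ *locally linear* if the following two statements hold.

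**(a)** For some $\ell>0$, $d(s+\tau,t+\tau)=d(s,t)$ whenever $|s-t|<\ell$.

**(b)** There are a trajectory $X$ of shape $d$, an open interval $I$ of length less than $\ell$, a vector $u$ and a constant $K_0$ such that
$$\Big|\Big\langle\sum c_iX'(s_i),\sum c_i'X(s_i)\Big\rangle\Big|\le K_0\Big\|\sum c_iX(s_i)\Big\|\,\Big\|\sum c'_iX(s_i)\Big\|$$
whenever the $s_i\in I$ are smooth, $\sum c_i=\sum c'_i=0$, and both vectors on the right are orthogonal to $u$.

We shall prove local linearity in two cases, according to whether some contact set contains a horizontal segment. By recurrence, (a) follows once $d(s+\tau,t+\tau)$ is known to be nonincreasing in $\tau$ for $|s-t|<\ell$.

**Lemma 3.1.** *If $b<c$ and $[b,c]\times\{r\}\subset F$, then $[b,c-Mh]\times\{r-h\}\subset F$ for $0<h<\min\{\eta,(c-b)/M\}$. The same holds with the coordinates exchanged.*

*Proof.* Put $z=Y(r)$. Take a smooth $s\in(b,c)$ and $0<\ell<\eta$. Apply Lemma 2.2 to
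$$x_1=Y(r-\ell),\qquad x_2=(1-t)z+tX(s-k),\qquad x_3=X(s),$$
with velocities $Y'(r-\ell)$, $v(x_2)$, $X'(s)$, and let $t,k\downarrow0$.

By (10) and Lemma 2.3(iii), $\langle v(x_2),z-x_2\rangle\ge0$. Hence $\langle v(x_2),X(s-k)-x_2\rangle\le0$, and
$$\beta_{23}\le\langle v(x_2)-v(z),X(s)-X(s-k)\rangle\le LRtk.$$
Moreover $\beta_{32}=-tk(1+o(1))$, $\beta_{12}\le\ell+o(1)$ and $\beta_{21}\le-\sigma_0\ell/2+o(1)$. By (4), either $\beta_{13}\ge0$ or $M\beta_{31}+\beta_{13}\ge0$. This extends to all $s\in(b,c)$ by right-continuity.

Thus, at every point of $(b,c)\times(r-\eta,r)$, the function $\|X-Y\|^2$ has a nonpositive derivative in one of the directions $(0,1)$ and $(M,1)$. Lemma 2.1 joins $(s,r-h)$, for $b<s<c-Mh$, to a point of $[b,c]\times\{r\}$ at which the distance is no larger. So $(s,r-h)\in F$, and $F$ is closed. The argument is symmetric in $X$ and $Y$. ∎

**Lemma 3.2.** *Let $J\times\{r\}\subset F$, where $J$ is an open interval and $r$ is smooth for $Y$. Put $z=Y(r)$, $u=Y'(r)$ and $\sigma_z=\langle v(z),u\rangle$. There is a nonincreasing function $a=a(\cdot,r)$ from the smooth points of $J$ into $[1/M,M]$ with the following properties.*

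*(i) For smooth $s_j\in J$, the vectors $p_j=X(s_j)-z$ and $q_j=\sigma_za(s_j)X'(s_j)$ satisfy the hypotheses of Lemma 2.4. In particular,*
$$a(s)\beta(s,s')+a(s')\beta(s',s)\ge0.\tag{11}$$

*(ii) Let $s\in J$ be smooth, $y=X(s)$ and $\sigma_y=\sigma(s)$. For $\alpha=\pm1$ and $\epsilon>0$ there are points $Q\in C$ arbitrarily close to $y$, and numbers $h>0$, with*
$$|\langle u,Q-z\rangle-\alpha h|\le\epsilon h,\qquad\langle v(Q),z-Q\rangle\le(-\alpha+\epsilon)h\sigma_y/a(s).$$

*Proof.* Fix a smooth $s$ and put $y=X(s)$, $w=X'(s)$. Since distances are maximal on $F$, we have $w\perp y-z$ and $u\perp X(J)-z$. Hence $u\perp w$. By (10), also $v(z)\perp w$.

For $0<t<1$ put $P=(1-t)z+ty$, $p=\langle v(P),u\rangle$ and $q=\langle v(P),w\rangle$. For $\alpha,\gamma\in\mathbb R$ consider the points
$$Q=(1-t)Y\Big(r+\frac{h\alpha}{1-t}\Big)+tX\Big(s+\frac{h\gamma}t\Big)=P+h(\alpha u+\gamma w)+o(h)$$
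of $C$, and put $E=h^{-1}\langle v(Q),y-z\rangle$. Applying (3) to $y,Q$ and to $z,Q$ gives, as $h\downarrow0$,
$$(1-t)E\ge p\alpha+q\gamma+o(1)\ \text{ if }\gamma<0,\qquad-tE\ge p\alpha+q\gamma+o(1)\ \text{ if }\alpha<0.\tag{12}$$

Let $t_0=\min\{1/3,1/M\}$. Take two such families $Q,\tilde Q$ with $t\le t_0$ and $\tilde t\ge1-t_0$, so that $p,\tilde q\ge\sigma_0/2$. Let $\alpha$ and $\tilde\gamma$ be negative and arbitrarily small. By (12), up to arbitrarily small errors,
$$\frac{\langle v(Q),\tilde Q-Q\rangle}h\le p\tilde\alpha-\frac{\tilde t}tq\gamma,\qquad\frac{\langle v(\tilde Q),Q-\tilde Q\rangle}h\le-\frac{1-t}{1-\tilde t}\tilde p\tilde\alpha+\tilde q\gamma.$$
By (3), these two nonzero linear forms in $(\tilde\alpha,\gamma)$ are never both negative. So each is a negative multiple of the other, and
$$a(s):=\frac{q(1-t)}{pt}=\frac{\tilde q(1-\tilde t)}{\tilde p\tilde t}$$
is positive and independent of $t,\tilde t$. It follows that $q\to0$ as $t\to0$ and $\tilde p\to0$ as $\tilde t\to1$. Lipschitz continuity gives $q\le LRt$ and $\tilde p\le LR(1-\tilde t)$, whence $1/M\le a\le M$. The formula also shows that $a$ is continuous on the smooth points.

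For $\gamma<0$, (12) gives
$$h^{-1}\langle v(Q),z-Q\rangle\le-(p\alpha+q\gamma)/(1-t)+o(1).$$
Since $p/(1-t)\to\sigma_y/a(s)$ as $t\to1$, we obtain (ii) by choosing $t$, then $\gamma$, then $h$.

For (i), it suffices to consider $\delta=x-z$ with $x\in\operatorname{conv}X(J)$. Put $z_h=z+h\delta$ and fix $t\le t_0$. In the definition of $Q$, replace $Y(\cdot)$ by $(1-h)Y(\cdot)+hx$. Then
$$Q=(1-t)z_h+ty+h(\alpha u+\gamma w)+o(h).$$
If $\gamma<-(1-t)\langle w,\delta\rangle$, then $\langle w,Q-y\rangle<0$ for small $h$, so $\langle v(Q),y-Q\rangle\ge0$. If also $p\alpha+q\gamma>0$, it follows that $\langle v(Q),z_h-Q\rangle<0$. By (3),
$$0\le\langle v(z_h),Q-z_h\rangle=t\langle v(z_h),y-z\rangle+h\sigma_z\alpha+o(h),$$
where we used $v(z)\perp\delta,w$. Letting $\gamma$ and $\alpha$ tend to their extreme admissible values gives (7). The inequality $V\ge0$ for two points is (11).

Finally, reparametrize $X$ on $J$ by $\tau=\int ds/a$, obtaining a curve $\hat X$ of speed $a$. By (11), $\|\hat X(\tau+h)-\hat X(\tau)\|$ is nonincreasing in $\tau$. Hence $a$ is nonincreasing. ∎

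**Lemma 3.3.** *If the contact set of some pair contains a nondegenerate horizontal segment, then $d$ is locally linear.*

*Proof.* We first establish the following claim.

$(*)$ *There are a pair and $\ell>0$ such that, for every open interval $I$ of length $\ell$, there are smooth $r_j$ with $(s_j+I)\times\{r_j\}\subset F$ for large $j$, and the oscillation of $a(\cdot,r_j)$ on $s_j+I$ tends to zero. Here the $s_j$ are backward return times.*

If some contact set contains a horizontal line, Lemma 3.1 gives such a line at a smooth height $r$. Then $(*)$ holds because $a(\cdot,r)$ is monotone and bounded. A horizontal half-line yields a line after an ultralimit along return times. We may therefore assume that all horizontal segments in $F$ are bounded.

*Step 1. Following a segment backwards.* Let $[b_0,c_0]\times\{r_0\}$ be a maximal horizontal segment in $F$, of length $w_0>0$. Put $h_0=\frac12\min\{\eta,w_0/M\}$. For $r\in[r_0-h_0,r_0]$, let $[b(r),c(r)]$ be the maximal segment at height $r$ that contains $b_0$. By Lemma 3.1, it is nondegenerate, $b$ is nondecreasing and $c(r)-Mr$ is nonincreasing. We show that for almost every $r$,
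$$c'(r)\le a(s,r)\le b'(r)\quad\text{for all smooth }s\in(b(r),c(r)).\tag{13}$$

Let $r$ be smooth and a point of differentiability of $b$ and $c$. Fix $\epsilon>0$ and a smooth $s>b(r)$ close to $b(r)$. Take $Q$ from Lemma 3.2(ii) with $\alpha=-1$. For $(s',r')$ near $(b(r),r)$, apply Lemma 2.2 to $X(s'),Q,Y(r')$, with velocity $v(Q)$ at $Q$. Up to factors $1+O(\epsilon)$,
$$\beta_{12}\le s-b(r),\quad\beta_{21}\le-\sigma_y(s-b(r)),\quad\beta_{23}\le h\sigma_y/a(s),\quad\beta_{32}\le-h.$$
The bound on $\beta_{21}$ uses (5) and the right-continuity of $X'$. By (4), $\beta_{13}<0$ implies $\beta_{31}\ge a^-|\beta_{13}|$, where $a^-=(1-O(\epsilon))a(s)$.

Lemma 2.1 therefore applies to $\|X-Y\|^2$ near $(b(r),r)$, with $\Xi$ the segment joining $(1,0)$ and $(a^-,1)$. Start from a point outside $F$ just to the left of $(b(r),r)$. The path avoids $F$, so it stays to the left of the segments. Hence $b(r')\ge b(r)+a^-(r'-r)$ for $r'$ slightly larger than $r$. Since $a$ is nonincreasing, this proves the second inequality in (13).

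For the first, note that $c'=0$ almost everywhere on the set where $c(r)$ is one of the countably many nonsmooth points. So let $c(r)$ be smooth. Take a smooth $s<c(r)$ close to $c(r)$, and $Q$ with $\alpha=1$. For the points $Q,X(s'),Y(r')$, with $(s',r')$ near $(c(r),r)$, we have up to factors $1+O(\epsilon)$
$$\beta_{12}\le\sigma_y(c(r)-s),\quad\beta_{21}\le-(c(r)-s),\quad\beta_{31}\le h,\quad\beta_{13}\le-h\sigma_y/a(s).$$
Thus $\beta_{32}<0$ implies $|\beta_{32}|\le a^+\beta_{23}$, where $a^+=(1+O(\epsilon))a(s)$. Lemma 2.1 with $\Xi=[0,a^+]\times\{1\}$ gives $c'(r)\le a^+$, and (13) follows.

*Step 2. Proof of $(*)$.* By (13), the width $c-b$ is nonincreasing in $r$. We can therefore repeat Step 1 with the same $h_0$ and define $b,c$ on $(-\infty,r_0]$. Then $b(r)\to-\infty$ as $r\to-\infty$, and
$$\int_r^{r_0}(b'-c')\le c(r)-b(r).\tag{14}$$

Suppose that the width tends to infinity. As $r$ decreases, $c$ cannot jump downwards. Hence, for each $n$ and all large $j$, the segment contains $[s_j-n,s_j+n]$ just after $b$ has passed $s_j-n$. An ultralimit gives a horizontal line, and $(*)$ holds.

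Suppose instead that the width is bounded. Put $\ell=w_0/2$ and $I=(e-\ell,e)$. Since $c(r)\to-\infty$ and $c(r)-Mr$ is nonincreasing, for large $j$ there is an interval of heights, of length $\ell/M$, on which $e+s_j\le c\le e+s_j+\ell$. At these heights the segment contains $s_j+I$. These intervals recede to $-\infty$, so (13) and (14) give $(*)$.

*Step 3. Conclusion.* By (11) and $(*)$, $\beta(s,t)+\beta(t,s)\ge-o(1)$ uniformly for smooth $s,t\in s_j+I$. Integrating along diagonals and letting $j\to\infty$, we see that $d(s+\tau,t+\tau)$ is nonincreasing in $\tau$ when $|s-t|<\ell$. This proves (a).

Consequently, for such smooth $s,t$, the number $\beta(s,t)$ is an odd function of $t-s$. Translate any finite subset of $I$ to smooth points of $s_j+I$ and apply (8). Here
$$V(c)=\sigma_z\sum_{i<k}c_ic_k\big(a(s_i)\beta(s_i,s_k)+a(s_k)\beta(s_k,s_i)\big)\to0.$$
We obtain (b) on any shorter interval, with $u=0$ and $K_0=LM/\sigma_0$. ∎

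**Lemma 3.4.** *If no contact set contains a nondegenerate horizontal segment, then $d$ is locally linear.*

*Proof.* By Lemma 3.1, no contact set contains a nondegenerate vertical segment either.

*Step 1. A curve of contacts.* Let $X$ have shape $d$, and put $D(s)=\sup_td(s,t)$. Fix $s$ at which $X$ and the Lipschitz function $D(\cdot)$ are differentiable. An ultralimit of translates of $X$ gives a trajectory $Y$ with $\|X(s')-Y(r)\|\le D(s')$ for all $s',r$, and with equality at $(s,0)$. Lemma 2.3(iii) yields $\langle X'(s),Y(0)-X(s)\rangle\ge0$, so $D'(s)\le0$. Thus $D(s_j)\to D$ along backward return times. An ultralimit gives a pair with $(0,0)\in F$.

For this pair put $\varphi(s,r)=\frac12\|X(s)-Y(r)\|^2$. We claim that
$$\max\{\varphi(s-h,r),\varphi(s,r-h)\}\ge\varphi(s,r)-h^2.\tag{15}$$
If the first term is too small, then $\langle X'(\tau),Y(r)-X(\tau)\rangle<-h$ for some $\tau\in(s-h,s)$. By (3), $\langle Y'(\rho),X(\tau)-Y(\rho)\rangle\ge0$ for all $\rho\in[r-h,r]$. Hence $\langle Y'(\rho),X(s)-Y(\rho)\rangle\ge-h$, and integration gives (15).

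Iterate (15) from $(0,0)$ and let $h\downarrow0$. We obtain a path in $F$ with nondecreasing coordinates, parametrized by $s+r\in(-\infty,0]$.

On any such path both coordinates increase strictly. Both are also unbounded at an infinite end of the path, for otherwise an ultralimit would give a horizontal or a vertical line in a contact set. So our path is the graph $s=g(r)$ of an increasing homeomorphism of $(-\infty,0]$.

Put $r_j=g^{-1}(s_j)$, and let $(\bar X,\bar Y)$ be the ultralimit of $(X(s_j+\cdot),Y(r_j+\cdot))$. For the same reasons, the translated paths converge to the graph of an increasing homeomorphism $\bar g$ of $\mathbb R$, contained in the contact set of $(\bar X,\bar Y)$.

*Step 2. A monotone quantity.* For $b\le c\le b+\eta$ put
$$m(b,c)=\min\{d(b,c'):c\le c'\le b+\eta\}.$$
By Lemma 2.3(ii), $m$ is strictly decreasing in $b$ and nondecreasing in $c$, and $\gamma_0(c-b)\le m\le c-b$.

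Whenever $0<c-b<\eta$, there is a nonzero direction with nonnegative entries in which none of $\varphi(b,r)$, $\varphi(c,r)$ and $m(b,c)$ increases to first order. To see this, apply Lemma 2.2 to $X(b),X(c),Y(r)$ and use the first applicable rule:

- If $\beta_{13}\ge0$, increase $b$ alone.
- If $\beta_{32}\ge0$, increase $r$ alone.
- If $m(b,c)<d(b,c)$ or $\beta_{21}\ge0$, increase $c$ alone.
- Otherwise take the direction $(\beta_{31}/|\beta_{13}|,\,|\beta_{32}|/\beta_{23},\,1)$, which works by (4).

For $\theta\ge0$, let $b_\theta(r)\le g(r)\le c_\theta(r)$ be the points nearest to $g(r)$, on either side, at which $\|X(\cdot)-Y(r)\|\le D-\theta$. The limit pair has no horizontal segment. So, given a small $\epsilon>0$, for small $\theta$ these points exist and satisfy $c_\theta(r_j)-b_\theta(r_j)\le\epsilon$ for infinitely many $j$.

For small $\theta,\theta'>0$, apply Lemma 2.1 from $(b_\theta(r),c_{\theta'}(r),r)$, with $\Xi$ the unit simplex. Along the path, $b$ and $c$ stay on opposite sides of $g$ and $c-b$ stays small. Hence the third coordinate increases to $0$. It follows that $m(b_\theta(r),c_{\theta'}(r))$ is nonincreasing in $r$, and that $c_\theta-b_\theta\to0$ uniformly as $\theta\downarrow0$. The monotonicity extends to $\theta=0$ or $\theta'=0$. Let $\Delta(\theta,\theta')$ be the limit as $r\to-\infty$.

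Pass to $(\bar X,\bar Y)$ and drop the bars. Regard the limits of $b_\theta$ and $c_\theta$ as functions $S^-_\theta$ and $S^+_\theta$ of $s=g(r)$. Both tend uniformly to the identity as $\theta\downarrow0$, and
$$m(S^-_\theta s,S^+_{\theta'}s)=\Delta(\theta,\theta')\quad\text{for all }s\in\mathbb R.\tag{16}$$
The function $\|X(\cdot)-Y(r)\|$ equals $D-\theta$ at $S^\pm_\theta g(r)$ and is at least $D-\theta$ between these two points.

*Step 3. The maps $S^\pm_\theta$ are translations for small $\theta$.* Fix a smooth $s_*=g(r_*)$ and put $\pi=\|X(\cdot)-Y(r_*)\|$. For almost every $\theta$, every solution of $\pi=D-\theta$ is a smooth point with $\pi'\ne0$. Call such $\theta$ regular. Then $\pi>D-\theta$ strictly between $S^-_\theta s_*$ and $S^+_\theta s_*$, and $\pi'$ is bounded away from zero near these two points. Hence each of the two points sweeps an open interval as the level varies near a regular value.

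Choose a small regular $\theta$. The set $\mathcal E$ of values of $\Delta(\cdot,0)$ then contains a neighbourhood of $\Delta(\theta,0)$. Since $X'$ is nearly constant near $s_*$, the function $\mu(t)=m(S^-_\theta s_*,s_*+t)$ is strictly increasing, with values in $\mathcal E$, on some interval $[0,t_1)$.

Let $A=S^+_{\theta'}$. If $m(S^-_\theta s,A^ks)=\Delta(\theta_k,0)$ for all $s$, then $S^-_\theta s=S^-_{\theta_k}A^ks$. By (16), $m(S^-_\theta s,A^{k+1}s)=\Delta(\theta_k,\theta')$ for all $s$. Thus $m(S^-_\theta s,A^ks)$ is independent of $s$ as long as $A^ks_*-s_*<t_1$.

Put $\epsilon'=\Delta(0,\theta')=m(s,As)$. As $\theta'\downarrow0$, we have $A^{\lfloor t/\epsilon'\rfloor}s\to s+t$ for every $s$. Indeed, each step has length between $\epsilon'$ and $\epsilon'/\gamma_0$. For $\delta>0$, the points at which $X'$ has oscillation at least $\delta$ form a closed null set. On a bounded interval, away from a small neighbourhood of this set, the steps eventually have length at most $\epsilon'/(1-\delta)$.

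Therefore $m(S^-_\theta s,s+t)=\mu(t)$ for all $s$ and all $t\in[0,t_1)$. Comparison with (16) shows that $S^+_{\theta'}$ is a translation for all small $\theta'$.

Near a small regular $\theta'$, the translation lengths fill an open interval $U'$. For $t\in U'$, the number $m(s,s+t)$ is independent of $s$. It is strictly increasing in $t$, because $m$ is strictly decreasing in its first variable. So it equals $d(s,s+t)$.

Fix $t'\in U'$. For small $\theta$ we have $t'+s-S^-_\theta s\in U'$ for all $s$, and (16) shows that $S^-_\theta$ is a translation too. Near a small regular $\theta$, its translation lengths fill an open interval $U$ with $t'+U\subset U'$.

*Step 4. Conclusion.* For $t\in(-U)\cup U'$, the distance $\|X(g(r)+t)-Y(r)\|$ is independent of $r$. Its derivative in $t$ is bounded away from zero, positive on $-U$ and negative on $U'$. Hence $g$ is Lipschitz. So there is a dense set of smooth $r$ for which $a=g'(r)>0$ and $g(r)+t'$ is smooth.

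Fix such an $r$. Put $I=g(r)-U$, $z=Y(r)$, $u=Y'(r)$ and $\sigma_z=\langle v(z),u\rangle$. For smooth $s\in I$, let $x_1=X(s)$, $x_2=X(g(r)+t')$ and $x_3=z$, with the derivatives $w_1,w_2,u$ as velocities. Differentiating the identities just obtained gives
$$\beta_{13}<0<\beta_{23},\quad\beta_{31}=-a\beta_{13},\quad\beta_{32}=-a\beta_{23},\quad\beta_{21}=-\beta_{12}<0.$$

Now replace $x_3$ by a nearby point $z_h=z+h\delta\in C$, with velocity $v(z_h)$. Lemma 2.2 gives
$$\big(\beta_{23}+h\langle w_2,\delta\rangle\big)\langle v(z_h),x_1-z_h\rangle+\big(|\beta_{13}|-h\langle w_1,\delta\rangle\big)\langle v(z_h),x_2-z_h\rangle\ge0.\tag{17}$$
By (5), $\langle v(z),x_i-z\rangle\le\sigma_z\beta_{3i}$ for $i=1,2$, and (17) at $h=0$ forces equality in both. Put
$$\nu_s=\frac{|\beta_{13}|}{\beta_{23}}=\frac{\langle u,X(s)-z\rangle}{|\beta_{32}|},\qquad p_s=X(s)-z+\nu_s(x_2-z),\qquad q_s=\sigma_za\big(X'(s)+\nu_sw_2\big).$$
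Then $\langle v(z),p_s\rangle=0$. Expanding (17) to first order shows that every finite family $(p_s,q_s)$ satisfies (7). A direct calculation gives
$$\langle q_s,p_{s'}\rangle+\langle q_{s'},p_s\rangle=\sigma_za\big(\beta(s,s')+\beta(s',s)\big).$$

By Lemma 2.4, the right-hand side is nonnegative. The intervals $I$ occur in a dense set of positions, so (a) follows. Then $V\equiv0$. If $\sum c_i=0$ and $\sum c_iX(s_i)\perp u$, then $\sum c_i\nu_{s_i}=0$. Hence (8) gives (b) on any shorter subinterval of $I$. ∎

*Proof of Theorem 3.2.* By Lemmas 3.3 and 3.4, $d$ is locally linear. By (a), the bilinear form in (b) is skew-symmetric on coefficients with sum zero. For a fixed first argument it is bounded in the second. Its boundedness therefore extends from the hyperplane $u^\perp$ to all coefficients with sum zero.

The vectors $X'(s)$, $s\in I$, lie in the closed span of $X(I)-X(I)$. So there is a bounded linear operator $A$ on this span with $X'(s)-X'(s')=A(X(s)-X(s'))$. Thus $X$ is real analytic on $I$. By (a), every short arc of a curve of shape $d$ is congruent to an arc of $X|_I$. Hence $d^2$ is real analytic on $\mathbb R^2$, and (a) extends to all $s,t$.

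Return to the given trajectory. Its shifts extend to a continuous group of affine isometries of its closed affine hull. This group fixes the circumcentre of $X(\mathbb R)$. By von Neumann's mean ergodic theorem, the means converge to a fixed point $x^*\in C$. Translate so that $x^*=0$. Then $\|X(s)\|=\rho>0$ for all $s$.

Suppose that $\langle v(w),w\rangle>0$ for some $w\in C$. Fix a small $\delta>0$, and consider the sequence $z_0=\delta X(0)$, $z_{k+1}=P_C[z_k+he(z_k)]$. By (E), an ultralimit as $h\downarrow0$ gives a Lipschitz curve $Z:[0,\infty)\to$ the ultrapower of $C$ such that, wherever $Z$ is differentiable,
$$\langle Z',y-Z\rangle\ge\langle v(y),y-Z\rangle\quad\text{for all }y\in C\text{ with }\langle v(y),y-Z\rangle>0.\tag{18}$$

Let $\Phi(t)$ and $\Psi(t)$ be the infimum and the supremum of $s\mapsto\|Z(t)-X(s)\|^2$. The means of this function tend to $\rho^2+\|Z(t)\|^2$ in both directions. So, while $\Phi(t)<\rho^2$, it has a positive derivative at points where its value is arbitrarily near $\Phi(t)$, and also at points where its value is arbitrarily near $\Psi(t)$. At these points, (5) and (18) give $\langle Z',X(s)-Z\rangle\ge0$. Passing to weak limits of these $X(s)$, we get $\Phi'\le0$ and $\Psi'\le0$ wherever $\Phi$, $\Psi$ and $Z$ are differentiable.

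Since $\Phi(0)<\rho^2$, both functions are nonincreasing for all time. Hence
$$\|Z(t)\|^2\le\Psi(0)-\rho^2\le(2\delta+\delta^2)\rho^2.$$
For small $\delta$, (18) with $y=w$ now makes $\|Z-w\|^2$ decrease forever at a rate bounded away from zero. This is impossible. ∎

*Proof of Theorem 3.1.* We first check that $K$ and $v=-f$ form a system with $\kappa=4LR+B$. Let $x\in C$ with $\operatorname{dist}(x,K)\le R$ and $f(x)\ne0$. Let $y\in K$ with $\gamma=\langle f(y),x-y\rangle>0$. If $\|y'-y\|<\gamma/\kappa$, then $\langle f(y'),x-y'\rangle>0$, so $\langle f(x),x-y'\rangle\ge0$ by (A1). Therefore $e(x)=-\kappa f(x)/\|f(x)\|$ satisfies the inequality in (E).

At a dual solution take $e(x)=0$. By (A2), every other $x\in K$ is a limit of points $x_k\in C$ with $f(x_k)\ne0$. There we take a weak cluster point of $\{e(x_k)\}$.

Suppose that the theorem fails. Then there is a sequence of runs whose largest step-sizes tend to zero, whose residuals all exceed $\varepsilon$, whose lengths tend to infinity, and which violate (9). Take the constant $\sigma_0$ of Section 2 to be $\varepsilon$.

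For a run, let $u_n$ be the unit vector along $x_{n+1}-x_n$. The projection inequality reads
$$\sigma_n\langle u_n,y-x_{n+1}\rangle\ge\langle v(x_n),y-x_{n+1}\rangle,\quad y\in K.$$
The choice $y=x_n$ gives $\langle v(x_n),u_n\rangle\ge\sigma_n$. The choice $y=x_{n+2}$ then gives $\sigma_{n+1}\le\sigma_n+L\|x_{n+1}-x_n\|$.

Parametrize the polygon $x_0x_1\dots x_N$ by arc length and extend it by constants. Between its ends it satisfies (6), up to errors that vanish with the step-sizes. Consequently, every ultralimit of translates of these polygons, centred at parameters that recede from both ends, is a trajectory.

The function $G(x)=\sup_{y\in K}\langle f(y),x-y\rangle$ is convex, $B$-Lipschitz and nonnegative on $K$. Assign to each translate of a polygon its shape $d$ and the function $\Gamma(s,t)$, the value of $G$ at its mean over $[s,t]$. The pairs $(d,\Gamma)$ lie in a fixed compact metrizable space of bounded Lipschitz functions, on which translations act continuously.

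Choose the centre of the translate uniformly along the polygon. A subsequence of the resulting probability measures converges to a translation-invariant measure $\mathbb P$. Each point of its support comes from a trajectory in an ultraproduct. By Poincaré's recurrence theorem, almost every such shape is recurrent. Theorem 3.2 gives $\Gamma(0,\ell)\to0$ almost surely as $\ell\to\infty$. Hence $\int\Gamma(0,\ell)\,d\mathbb P<\varepsilon/2$ for some $\ell$.

Finally, $\bar x_N$ differs by $o(1)$ from the average of the means over arcs of length $\ell$. By convexity, $G(\bar x_N)<\varepsilon$ for all late runs of the subsequence. This is a contradiction. ∎

We now pass to infinite runs.

**Corollary 3.1.** *Assume (A1), (A2), $Sol^d(C,f)\ne\emptyset$, $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. If Algorithm 3.1 does not stop, then either $\liminf\sigma_n=0$, or $\{\bar x_n\}$ converges weakly to a point of $Sol^d(C,f)$.*

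*Proof.* For $p\in Sol^d(C,f)$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\lambda_n^2\|f(x_n)\|^2.\tag{19}$$
Since $f$ is Lipschitz, $\{x_n\}$ is bounded and $\|x_n-p\|$ converges. Suppose that $\liminf\sigma_n>0$. The total length is then infinite. Apply Theorem 3.1 to tails of the run, with $K$ the intersection of $C$ with any large ball. It gives
$$\sup_{y\in K}\langle f(y),\bar x_n-y\rangle\to0.\tag{20}$$
So every weak cluster point of $\{\bar x_n\}$ is a dual solution. If $p,p'$ are two of them, then $\langle x_n,p-p'\rangle$ converges, and hence so does $\langle\bar x_n,p-p'\rangle$. Thus $p=p'$. ∎

**Corollary 3.2.** *In the setting of Corollary 3.1, suppose also that $\operatorname{dist}(y_n,Sol^d(C,f))\to0$ for every bounded sequence $\{y_n\}\subset C$ with $y_n-P_C[y_n-f(y_n)]\to0$. Then $\{x_n\}$ or $\{\bar x_n\}$ converges strongly to a point of $Sol^d(C,f)$.*

*Proof.* Let $P$ be the projection onto $Sol^d(C,f)$. By (19), $\|x_n-Px_n\|$ converges, and for $k>n$,
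$$\|Px_k-Px_n\|^2\le\|x_n-Px_n\|^2-\|x_k-Px_k\|^2+\sum_{i\ge n}\lambda_i^2\|f(x_i)\|^2.$$
So $Px_n$ converges strongly to some $p$. If $\liminf\sigma_n=0$, Remark 3.1 gives $\|x_n-Px_n\|\to0$, and $x_n\to p$.

Otherwise, (20) and Remark 3.1 give $\bar x_n-P_C[\bar x_n-f(\bar x_n)]\to0$, and hence $\bar x_n-P\bar x_n\to0$. Averaging the inequalities $\langle x_k-Px_k,P\bar x_n-Px_k\rangle\le0$ yields $\langle\bar x_n-p,P\bar x_n-p\rangle\le o(1)$. Therefore $\bar x_n\to p$. ∎

**Remark 3.2.** (i) The weights $\lambda_n$ cannot be used instead of the lengths. Let $C=\mathbb R^2$, let $J$ be the rotation by a right angle, and put
$$f(x)=\frac{2+\tanh x^{(1)}}{1+\|x\|^2}\,Jx.$$
This operator is Lipschitz and pseudomonotone, and $0$ is the only solution. For $x_0\ne0$ and step-sizes as in Corollary 3.1, the iterates wind around a circle of some radius $\rho>0$. Their $\lambda_n$-weighted means converge to its barycentre for the density proportional to $1/(2+\tanh(\rho\cos\vartheta))$. This point has a negative first coordinate.

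(ii) The first alternative in Corollary 3.1 cannot be deleted. Let $C=[-1,1]$, $f(x)=\min\{x^2,1\}$, $0<x_0<1$ and $\lambda_n\le1$. All iterates are positive and converge to the solution $0$, whereas $Sol^d(C,f)=\{-1\}$.

## 4. Conclusions

Under (A1) and (A2), a long bounded run of the projection-gradient method with small step-sizes yields an approximate solution, either as an iterate or as the mean weighted by length. This holds uniformly over all Hilbert spaces, without a correction step, compactness or weak continuity. The cause is that trajectories with recurrent shape are orbits of groups of isometries.

The proof gives no explicit values of $\bar\lambda$ and $\Lambda$, so it does not improve the complexity bounds of extragradient-type methods. We have not treated the fixed point constraint of [15]. It also remains open whether, for every Lipschitz pseudomonotone operator with a solution, the means of a run as in Corollary 3.1 converge weakly when its length is infinite and $\liminf\sigma_n=0$.
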